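# Regret Analysis for Problem Transformations in Multi-Label Classification: The Losses for Which Hamming Loss Is a Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for multi-label classification (MLC) recode the labels, predict each new label separately, and decode the result. In effect, they use the Hamming loss of a transformed problem as a proxy for the loss of interest. This is known to work for some losses, but it has not been known for which losses a suitable transformation exists. In this paper, we answer this question for all bounded losses. Regret bounds independent of the number of labels are attainable at every accuracy if and only if the Bayes risk can be uniformly approximated by Bayes risks of bilinear losses whose Hilbert norms do not depend on the number of labels. The same equivalence holds for polynomial bounds. The main step extracts a bilinear loss from an arbitrary nonlinear decoder, and we show that the accuracy of this step is optimal up to a constant factor. We also prove that the subset 0/1 loss is an exponentially poor proxy for the Hamming loss under every recoding, and that tolerating $t$ mistakes in the subset 0/1 loss costs a factor $2^{\Theta(t)}$.

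## 1 Introduction

In *multi-label classification* (MLC), performance can be measured by many loss functions, and a classifier trained for one of them is routinely evaluated by another. Dembczyński, Waegeman, Cheng and Hüllermeier [1] showed how misleading this can be. With $m$ labels, the minimizer of the Hamming loss can have a subset 0/1 regret close to $1/2$, and the minimizer of the subset 0/1 loss a Hamming regret close to $(m-2)/(m+2)$. They traced the conflict to conditional label dependence, which matters for the subset 0/1 loss but not for the Hamming loss. The general question behind their analysis is which losses can be minimized by predicting labels separately.

Decomposability of the loss is not the answer, because labels can be recoded. Binary relevance (BR), the label power-set classifier (LP), random $k$-labelsets [2] and output codes [3] all replace the label vector by a list of meta-labels, minimize the Hamming loss on this list, and decode. A suitable recoding makes the Hamming loss a good proxy even for the subset 0/1 loss [4]. Any bounded loss can be treated in this way if the constant in the regret bound may be exponential in $m$. The real problem is to determine when the constant can be small.

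In this paper, we solve this problem. Our main result states that the Hamming loss can serve as a proxy for exactly those losses whose Bayes risk is close to that of a bilinear loss of small norm. The recoding may be random and may have arbitrarily many meta-labels with arbitrarily many values, and the decoder may be any function. The passage between regret bounds and norms loses no factor depending on $m$ or on the number of possible predictions, not even a logarithmic one.

Regarding related work, the sufficient condition combines known ideas. Sensitive output codes and probing [4,5] turn binary classification into the estimation of means. Ciliberto, Rosasco and Rudi [6] showed that the estimation of means suffices for bilinear losses, which they call implicit loss embeddings. The resulting constants have been studied for particular surrogates and losses [7,8], recently also for the Jaccard loss [9]. Lower bounds on the convex calibration dimension [9,10] cover all convex surrogates, but they concern the number of outputs needed for exactly zero regret. The closest converse we know is due to Edmonds, Nikolov and Pitassi [11], who characterize non-interactive private agnostic learning by an approximate factorization norm. Their result concerns binary classification, and its proof uses the symmetry of flipping the class label, which a general loss does not have. Our proof of necessity has to assemble many local linear approximations into a global one. The use of repeated averaging for this purpose, and of an entropy-like function as an obstruction, goes back to work of Kalton and Ribe on quasi-linear maps [12,13].

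The paper is organized as follows. Section 2 introduces the setting. Section 3 contains the characterization and the proof of its tightness. Section 4 treats concrete losses and methods, and Section 5 concludes.

## 2 Multi-Label Classification and Problem Transformations

In this section, we fix the notation and define the two notions that will turn out to be equivalent. As in [1], the hypothesis space is unconstrained.

### 2.1 Problem Statement

Let $\mathcal Y=\{0,1\}^m$ be the set of labelings, $d(\cdot,\cdot)$ the Hamming distance, and $\Delta\subset\mathbb R^{\mathcal Y}$ the set of distributions on $\mathcal Y$. An element $p\in\Delta$ stands for the conditional label distribution of an instance.

A *loss* is a function $L:\mathcal Y\times\mathcal A\to[0,1]$. Usually $\mathcal A=\mathcal Y$, but we only require the set of vectors $L(\cdot,a)$ to be compact. We identify a randomized prediction with its vector of expected losses, that is, with an element $\ell$ of the convex hull $\mathcal L$ of this set. The *Bayes risk* and the *regret* are

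$$B(p)=\min_{\ell\in\mathcal L}\langle \ell,p\rangle,\qquad r_L(\ell,p)=\langle \ell,p\rangle-B(p).$$

The function $B$ is concave. For each $p$, we fix a minimizer $\ell_p$.

An *embedding* is a map $\Phi$ from $\mathcal Y$ to the unit ball of a Euclidean space of any dimension. For $\nu\in\mathbb R^{\mathcal Y}$, we write $\Phi\nu=\sum_y\nu(y)\Phi(y)$. The norm $\|\cdot\|$ is always Euclidean, and constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.2 Recodings and Reductions

A *recoding* consists of $N$ meta-labels with weights $\alpha_j\ge0$ that sum to one. Given $y$, the $j$-th meta-label is drawn from a distribution $T_j(y)$ on a finite set. Under $p$, its distribution is therefore $T_jp=\sum_yp(y)T_j(y)$. The Hamming regret of a vector $s=(s_1,\dots,s_N)$ of predicted meta-labels is

$$r_H(s,p)=\sum_{j=1}^N\alpha_j\Big(\max_z\,(T_jp)(z)-(T_jp)(s_j)\Big).$$

It depends only on the marginal distributions of the meta-labels.

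**Definition 1.** An *$(\varepsilon,C)$-reduction* of $L$ is a recoding together with a decoder $s\mapsto D(s)\in\mathcal L$ such that

$$r_L(D(s),p)\le\varepsilon+C\,r_H(s,p)\qquad\text{for all }s\text{ and all }p\in\Delta. \tag{1}$$

By averaging over instances, (1) is equivalent to the same inequality for all data distributions and all classifiers. Its affine form is no restriction: if a Hamming regret of at most $\delta$ guarantees an $L$-regret of at most $\varepsilon$, then (1) holds with $C=1/\delta$.

BR uses the original labels as meta-labels. Random $k$-labelsets use groups of labels, and output codes use binary functions of $y$. LP has $N=1$, in which case $r_H$ is a 0/1 regret.

### 2.3 Bilinear Loss Functions

**Definition 2.** A loss is *$(\eta,\Gamma)$-bilinear* if there are an embedding $\Phi$ and a compact set $W$ of vectors of norm at most $\Gamma$ such that

$$\Big|B(p)-\min_{w\in W}\langle w,\Phi p\rangle\Big|\le\eta\qquad\text{for all }p\in\Delta. \tag{2}$$

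This holds in particular if $|L(y,a)-\langle w_a,\Phi(y)\rangle|\le\eta$ and $\|w_a\|\le\Gamma$ for all $y$ and $a$. For $\eta=0$, that is the assumption of [6]. The entrywise condition cannot be necessary for a reduction, since one may add dominated predictions with arbitrarily complicated loss vectors. This is why (2) refers to the Bayes risk.

We shall use the following embeddings repeatedly. For $\rho\in[0,1]$, represent the values 0 and 1 by two unit vectors with inner product $\rho$, and take tensor products over the coordinates. This gives unit vectors $\Psi_\rho(y)$ with

$$\langle\Psi_\rho(y),\Psi_\rho(y')\rangle=\rho^{\,d(y,y')},\qquad\text{where }0^0=1. \tag{3}$$

## 3 Analysis of Reductions to the Hamming Loss

We first construct reductions for bilinear losses. We then show that no other losses have good reductions, and finally that the accuracy in this converse cannot be improved.

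### 3.1 Sufficiency

A small Hamming regret allows us to recover the mean of any embedding. The construction combines Gaussian sign features, familiar from proofs of Grothendieck's inequality, with the thresholds used in probing [4,5].

**Lemma 1.** *For every embedding $\Phi$ and every $\xi\in(0,1]$, there are a recoding with $O(m/\xi^3)$ equally weighted binary meta-labels and a map $s\mapsto q_s\in\Delta$ such that*

$$\|\Phi(p-q_s)\|^2\le51\,r_H(s,p)+\xi\qquad\text{for all }s\text{ and }p.$$

*Proof.* For a standard Gaussian vector $g$, let $\varphi_g(y)=\|\Phi(y)\|\operatorname{sgn}\langle g,\Phi(y)\rangle\in[-1,1]$. Then $\mathbb E[\varphi_g(y)\,g]=\sqrt{2/\pi}\,\Phi(y)$. Summing against $\nu$, projecting on the direction of $\Phi\nu$ and applying the Cauchy–Schwarz inequality gives

$$\tfrac2\pi\|\Phi\nu\|^2\le\mathbb E\langle\varphi_g,\nu\rangle^2 .$$

By Hoeffding's inequality and a union bound, there are $n=O(m/\xi^2)$ realizations $\varphi_1,\dots,\varphi_n$ for which every average $\frac1n\sum_i\varphi_i(y)\varphi_i(y')$ is within $\xi/16$ of its expectation. Since $\|p-q\|_1\le2$,

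$$\tfrac2\pi\|\Phi(p-q)\|^2\le\frac1n\sum_{i=1}^n\langle\varphi_i,p-q\rangle^2+\frac\xi4\qquad\text{for all }p,q\in\Delta. \tag{4}$$

Divide $[-1,1]$ into $k=\lceil32/\xi\rceil$ equal intervals. For each $i$ and each midpoint $\tau$, introduce a meta-label with values $\pm1$ and mean $(\varphi_i(y)-\tau)/2$. Let $q_s$ minimize $r_H(s,\cdot)$ over $\Delta$.

Fix $i$, and put $a=\langle\varphi_i,p\rangle$ and $b=\langle\varphi_i,q_s\rangle$. If $\tau$ lies strictly between $a$ and $b$, the prediction $s_{i,\tau}$ has the wrong sign for $p$ or for $q_s$. Its two regrets then sum to at least $\frac12\min\{|a-\tau|,|b-\tau|\}$. Extended by zero, this function of $\tau$ is $\frac12$-Lipschitz and has mean $(a-b)^2/16$ on $[-1,1]$. Hence

$$2r_H(s,p)\ge r_H(s,p)+r_H(s,q_s)\ge\frac1{16n}\sum_{i=1}^n\langle\varphi_i,p-q_s\rangle^2-\frac1{2k}.$$

Together with (4), this yields $\|\Phi(p-q_s)\|^2\le16\pi\,r_H(s,p)+\pi\xi/4$. □

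**Theorem 1.** *Let $\eta\in(0,1]$ and $\Gamma\ge1$. Every $(\eta,\Gamma)$-bilinear loss has a $(3\eta,\,102\,\Gamma^2/\eta)$-reduction with $O(m\Gamma^6/\eta^6)$ equally weighted binary meta-labels.*

*Proof.* For each $w\in W$, we have $B(p)\le\langle w,\Phi p\rangle+\eta$ for all $p$. By the minimax theorem, there is a single $\ell^w\in\mathcal L$ with $\langle\ell^w,p\rangle\le\langle w,\Phi p\rangle+\eta$ for all $p$.

Apply Lemma 1 with $\xi=\eta^2/(4\Gamma^2)$. Set $D(s)=\ell^w$, where $w\in W$ minimizes $\langle w,\Phi q_s\rangle$. If $w^*$ is the corresponding minimizer for $p$, then

$$
\begin{aligned}
r_L(D(s),p)&\le2\eta+\langle w-w^*,\Phi p\rangle\le2\eta+2\Gamma\|\Phi(p-q_s)\|\\
&\le\frac{5\eta}2+\frac{2\Gamma^2}\eta\|\Phi(p-q_s)\|^2\le3\eta+\frac{102\,\Gamma^2}\eta\,r_H(s,p).\qquad\square
\end{aligned}
$$

### 3.2 Necessity

The decoder of Theorem 1 estimates risks and compares them. A general decoder only has to name a good prediction, so one might expect it to handle many more losses. We now show that it does not.

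The first observation is that information about the labels has little value unless it changes the marginals of the meta-labels. All random variables in this subsection take finitely many values.

**Lemma 2.** *If $L$ has an $(\varepsilon,C)$-reduction, then there is an embedding $\Phi$ such that every random $Q\in\Delta$ with mean $\bar p$ satisfies*

$$B(\bar p)-\mathbb EB(Q)\le\varepsilon+2C\,\mathbb E\|\Phi(Q-\bar p)\|. \tag{5}$$

*Proof.* Let $\Phi(y)$ be the concatenation of the vectors $\sqrt{\alpha_j}\,T_j(y)$, and let $s_j$ be a mode of $T_j\bar p$. For all $q\in\Delta$ and all values $z$,

$$(T_jq)(z)-(T_jq)(s_j)\le(T_j(q-\bar p))(z)-(T_j(q-\bar p))(s_j)\le2\|T_j(q-\bar p)\|.$$

Averaging over $j$ gives $r_H(s,q)\le2\|\Phi(q-\bar p)\|$. Moreover,

$$B(\bar p)-\mathbb EB(Q)\le\langle D(s),\bar p\rangle-\mathbb EB(Q)=\mathbb E\,r_L(D(s),Q),$$

and (1) completes the proof. □

Put $e(\nu)=2\varepsilon+4C\|\Phi\nu\|$. If $p\pm\nu\in\Delta$, the regrets of $\ell_p$ at these two points are nonnegative and sum to $2B(p)-B(p+\nu)-B(p-\nu)$. Thus (5) implies

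$$r_L(\ell_p,\,p\pm\nu)\le e(\nu). \tag{6}$$

The next lemma compares the slopes of $B$ in direction $\nu$ at two points that may be far apart.

**Lemma 3.** *In the situation of Lemma 2, let $p\pm\nu\in\Delta$ and $q\pm\nu\in\Delta$. For every integer $n\ge1$,*

$$|\langle\ell_q-\ell_p,\nu\rangle|\le n\,e(\nu)+\frac1n\langle\ell_p-\ell_q,\,q-p\rangle .$$

*Proof.* Divide the segment from $p$ to $q$ into $n$ equal steps, and let $a,b$ be consecutive points. By (6), $\langle\ell_b-\ell_a,\,b\pm\nu\rangle\le e(\nu)$. Since $\langle\ell_a-\ell_b,a\rangle\le0$, we get

$$|\langle\ell_b-\ell_a,\nu\rangle|\le e(\nu)+\langle\ell_a-\ell_b,b\rangle\le e(\nu)+\langle\ell_a-\ell_b,\,b-a\rangle .$$

Now $b-a=(q-p)/n$, so the sum over all steps telescopes. □

We can now prove the main result. It uses one reduction of moderate accuracy and one of finer accuracy. The two may coincide.

**Theorem 2.** *Let $\eta\in(0,1]$. Suppose that $L$ has an $(\eta/2,C_0)$-reduction with $C_0\ge1$, and let $K\ge1+2\log_2(4C_0/\eta)$ be an integer. If $L$ also has an $(\varepsilon,C)$-reduction with*

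$$\varepsilon\le\frac{\eta^2}{1500\,K}, \tag{7}$$

*then $L$ is $(\eta,\;10+4000\,KC/\eta)$-bilinear.*

*Proof.* Let $\Phi$ be the embedding that Lemma 2 provides for the $(\varepsilon,C)$-reduction, and let $\Lambda=750KC/\eta$. In Steps 1–4, we show that every random pair $(P,Q)\in\Delta\times\Delta$ with $\mathbb EP=\mathbb EQ$ satisfies

$$\mathbb E[B(P)-B(Q)]\le2\eta+\Lambda\,\mathbb E\|\Phi(P-Q)\|. \tag{8}$$

The idea is to average more and more copies of the pair, until both components are close to their common mean $\bar p$, and to control the slope of $B$ along the way.

*Step 1: The averaging path.* Take independent copies of $(P,Q)$. For $1\le k\le K$, let $(P_k,Q_k)$ be the average of the first $2^{k-1}$ copies, and put

$$M_k=\tfrac12(P_k+Q_k),\qquad U_k=\tfrac12(P_k-Q_k).$$

Let $\mathcal F_k$ be the $\sigma$-field generated by the pairs $(P_j,Q_j)$ with $k\le j\le K$. Exchanging the first $2^{k-1}$ copies with the next $2^{k-1}$ shows that

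$$\mathbb E[M_k\mid\mathcal F_{k+1}]=M_{k+1},\qquad\mathbb E[U_k\mid\mathcal F_{k+1}]=U_{k+1}\qquad(1\le k<K). \tag{9}$$

Define

$$S_K=M_K,\qquad S_k=\tfrac12(M_k+S_{k+1})\quad(1\le k<K),\qquad S_0=M_0=M_1,\qquad U_0=U_1 .$$

Write $\ell_k=\ell_{S_k}$ and $c_k=\mathbb E\langle\ell_k,U_k\rangle$. For $k\ge1$, both $S_k$ and $\ell_k$ are $\mathcal F_k$-measurable. By the triangle inequality, all $k$ satisfy

$$\mathbb E\,e(U_k/4)\le\mathbb E\,e(U_k)\le\bar e:=2\varepsilon+2C\,\mathbb E\|\Phi(P-Q)\|.$$

*Step 2: One step of the path.* Let $0\le k<K$. Coordinatewise, we have

$$|U_k|\le M_k,\qquad S_k\ge M_k/2,\qquad S_{k+1}\ge M_{k+1}/2\ge M_k/4 .$$

Hence $S_k\pm U_k/4$ and $S_{k+1}\pm U_k/4$ belong to $\Delta$. Furthermore, $c_k-c_{k+1}=\mathbb E\langle\ell_k-\ell_{k+1},U_k\rangle$. This follows from (9) for $k\ge1$ and from $U_0=U_1$ for $k=0$. Lemma 3 with $\nu=U_k/4$ gives

$$c_k-c_{k+1}\le4n\bar e+\frac4nA_k,\qquad A_k:=\mathbb E\langle\ell_{k+1}-\ell_k,\,S_k-S_{k+1}\rangle . \tag{10}$$

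*Step 3: The sum of the $A_k$ is bounded independently of $K$.* Since $S_0-S_1=(M_1-S_2)/2$ and losses lie in $[0,1]$, we have $A_0\le1$. For $1\le k\le K$, put $g_k=\mathbb E\langle\ell_k,S_k-M_k\rangle$. Then $g_1\le\frac12$ and $g_K=0$. For $1\le k<K$,

$$S_k-S_{k+1}=M_k-S_k=\tfrac12(M_k-S_{k+1}).$$

Together with (9), this shows

$$\mathbb E\langle\ell_k,S_k-S_{k+1}\rangle=-g_k,\qquad\mathbb E\langle\ell_{k+1},S_k-S_{k+1}\rangle=-\tfrac12g_{k+1}.$$

It follows that $A_k=g_k-\frac12g_{k+1}$, and also that

$$\mathbb EB(S_k)\le\mathbb E\langle\ell_{k+1},S_k\rangle=\mathbb EB(S_{k+1})-\tfrac12g_{k+1}.$$

Summing the last inequality gives $\frac12\sum_{k=2}^Kg_k\le1$. Therefore

$$\sum_{k=0}^{K-1}A_k=A_0+g_1+\tfrac12\sum_{k=2}^Kg_k\le\tfrac52,$$

and (10) yields $c_0-c_K\le4nK\bar e+10/n$.

*Step 4: The endpoints.* We have $P_1=S_0+U_0$ and $Q_1=S_0-U_0$. By (6),

$$\mathbb E[B(P)-B(Q)]\le\mathbb E\langle\ell_0,P_1-Q_1\rangle+\bar e=2c_0+\bar e .$$

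Similarly, $P_K=S_K+U_K$ and $Q_K=S_K-U_K$. By (6) and the concavity of $B$,

$$2c_K\le\mathbb EB(P_K)+\bar e-\mathbb EB(Q_K)\le B(\bar p)-\mathbb EB(Q_K)+\bar e .$$

Let $\Phi_0$ be the embedding that Lemma 2 provides for the $(\eta/2,C_0)$-reduction. The vector $\Phi_0Q_K$ is an average of $2^{K-1}$ independent vectors in the unit ball, so

$$\mathbb E\|\Phi_0(Q_K-\bar p)\|\le2^{-(K-1)/2}\le\eta/(4C_0).$$

Hence $B(\bar p)-\mathbb EB(Q_K)\le\eta$ by (5). Altogether,

$$\mathbb E[B(P)-B(Q)]\le\eta+\frac{20}n+(8nK+2)\,\bar e .$$

Choose $n=\lceil40/\eta\rceil\le41/\eta$. Then $20/n\le\eta/2$ and $8nK+2\le375K/\eta$, so (8) follows from (7).

*Step 5: A global linear correction.* For $\nu\in\Delta-\Delta$, define

$$F(\nu)=\sup\big\{\mathbb E\big[B(P)-B(Q)-\Lambda\|\Phi(P-Q)\|\big]:\ \mathbb E(P-Q)=\nu\big\}.$$

This function is finite. It is concave, because random pairs can be mixed, and $F(0)\le2\eta$ by (8). Since $0$ lies in the relative interior of the domain, $F$ has a supergradient $u\in\mathbb R^{\mathcal Y}$ there. Applying $F(\nu)\le2\eta+\langle u,\nu\rangle$ to deterministic pairs, we find that the concave function $b(p)=B(p)-\langle u,p\rangle$ satisfies

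$$b(q)-b(p)\le2\eta+\Lambda\|\Phi(q-p)\|\qquad\text{for all }p,q\in\Delta .$$

Consequently, the concave and $\Lambda$-Lipschitz function

$$G(v)=\max_{q\in\Delta}\big(b(q)-\Lambda\|v-\Phi q\|\big)-\eta$$

satisfies

$$\big|B(p)-G(\Phi p)-\langle u,p\rangle\big|\le\eta\qquad\text{for all }p\in\Delta. \tag{11}$$

*Step 6: The bilinear form.* By adding a constant to $u$ and subtracting it from $G$, we may assume $G(0)=0$. Evaluating (11) at point masses then gives $|u(y)|\le2+\Lambda$. On the unit ball, $G$ is the minimum of its affine majorants $\langle w,\cdot\rangle+\beta$ with $\|w\|\le\Lambda$ and $|\beta|\le2\Lambda$, since these include a supporting function at every point of the ball. Thus (2) holds with the embedding

$$y\mapsto\frac1{\sqrt3}\Big(\Phi(y),\,1,\,\frac{u(y)}{2+\Lambda}\Big)$$

and the compact set of the corresponding vectors $\sqrt3\,(w,\beta,2+\Lambda)$. Their norm is at most $5(2+\Lambda)\le10+4000KC/\eta$. □

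The two theorems combine into the announced characterization.

**Corollary 1.** *For a sequence of losses $L_m$ on $m$ labels, the following statements are equivalent:*

1. *For every $\varepsilon>0$, there is a $C$ such that every $L_m$ has an $(\varepsilon,C)$-reduction.*
2. *The same holds with binary meta-labels whose number is at most $m$ times a function of $\varepsilon$.*
3. *For every $\eta>0$, there is a $\Gamma$ such that every $L_m$ is $(\eta,\Gamma)$-bilinear.*

*The equivalence remains true if all bounds are required to be polynomial in the inverse accuracy. It also remains true for bounds that are polynomial in both $m$ and the inverse accuracy.*

*Proof.* Theorem 1 gives (3)⇒(2), the implication (2)⇒(1) is trivial, and Theorem 2 gives (1)⇒(3). The parameters $C$, $\Gamma$ and $K$ in these theorems are related without reference to $m$. Since one can take $K=O(\log(2C_0/\eta))$, polynomial bounds are preserved as well. □

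### 3.3 Tightness

Applied to a single $(\varepsilon,C)$-reduction with $0<\varepsilon\le1\le C$, Theorem 2 gives a bilinear approximation with error

$$\eta=O\Big(\sqrt{\varepsilon\log(2C/\varepsilon)}\Big).$$

One may suspect that the square root and the logarithm are artifacts of the proof. Both are in fact necessary.

**Theorem 3.** *Let $k\ge32$, $\theta\in[e^{-k},\frac12]$ and $m\ge1+2e^k$. There is a loss on $m$ labels that has a $(4\theta^2/k,\,e^{O(k)})$-reduction but is not $(\theta/8,\Gamma)$-bilinear for any $\Gamma<\theta\sqrt{m-1}/8$.*

With $\eta=\theta/8$, this reduction meets the first hypothesis of Theorem 2 with $K=O(k)$, and it has $\varepsilon=256\eta^2/k$. Hence, if the factor $1/1500$ in (7) is replaced by a sufficiently large constant, no bound on $\Gamma$ independent of $m$ survives.

The construction uses the signed hypercube of Huang [14]. The contrast it exploits, between a simple graph and a complicated pattern on its edges, is known from communication complexity [15].

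*Proof.* Let $r=m-1$ and $V=\{0,1\}^r$, and write labelings as $y=(z,b)$ with $z\in V$ and $b=\pm1$. If $v,z\in V$ differ exactly in coordinate $i$, put $\sigma(v,z)=(-1)^{v_1+\dots+v_{i-1}}$. Otherwise put $\sigma(v,z)=0$. This matrix is symmetric, and $\sigma^2=rI$, because the two paths between points at distance two have opposite signs. Let

$$V_0(y)=\{v:d(v,z)=1\},\qquad V_1(y)=\{v:\sigma(v,z)=b\}\subseteq V_0(y).$$

A prediction is a distribution $\pi$ on $V$. With $\kappa=e^{-k}$ and an independent coin $c\in\{0,1\}$ of mean $\theta$, define

$$a_\pi(y,c)=\kappa+(1-\kappa)\,\pi(V_c(y)),\qquad L(y,\pi)=-\frac1k\,\mathbb E_c\ln a_\pi(y,c)\in[0,1].$$

*The lower bound on $\Gamma$.* For $v\in V$, let $z$ be a uniformly random neighbor of $v$. Let $P_v$ and $Q_v$ be the distributions of $(z,\sigma(v,z))$ and $(z,-\sigma(v,z))$. The point mass at $v$ shows that $B(P_v)=0$.

Under $Q_v$, the set $V_1(y)$ never contains $v$, and it contains any other fixed vertex with probability at most $2/r\le\kappa$. So $a_\pi(y,1)$ has mean at most $2\kappa\le\sqrt\kappa$ for every $\pi$. Jensen's inequality gives $B(Q_v)\ge\theta/2$.

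For any embedding $\Phi$,

$$\Phi(P_v-Q_v)=\frac1r\sum_z\sigma(v,z)\big(\Phi(z,1)-\Phi(z,-1)\big).$$

Since $\sigma^2=rI$, the squared norm of this vector is at most $4/r$ on average over $v$. If (2) holds with $\eta=\theta/8$, it follows that $\theta/2\le\theta/4+2\Gamma/\sqrt r$, as claimed.

*The reduction.* Let $E_v=\{y:v\in V_0(y)\}$, and put

$$J=\lceil4/(\kappa\theta)^4\rceil,\qquad\delta=\theta^2/(26J^3k).$$

Suppose that $p,q\in\Delta$ satisfy

$$|p(y)-q(y)|\le\delta\quad\text{and}\quad|p(E_v)-q(E_v)|\le\delta\qquad\text{for all }y\text{ and }v. \tag{12}$$

We claim that an optimal prediction for $q$ has regret at most $4\theta^2/k$ under $p$. For two predictions $\pi,\pi'$, let $R=a_\pi/a_{\pi'}$, so that $|\ln R|\le k$. Define

$$\Xi(\pi,\pi')=\mathbb E_p\ln R-\mathbb E_q(R-1),$$

where both expectations include the coin. If $\pi'$ is optimal for $q$, differentiating toward $\pi$ gives $\mathbb E_q(R-1)\le0$. The risk of $\pi'$ under $p$ then exceeds that of $\pi$ by at most $\Xi/k$. It therefore suffices to prove $\Xi\le4\theta^2$ for all pairs.

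Replace $\pi$ and $\pi'$ by the empirical distributions of $J$ independent draws from each. The mass of any fixed set changes by at most $1/(2\sqrt J)$ in expectation. Both $R$ and $\ln R$ are $\kappa^{-2}$-Lipschitz in each of the two masses involved. So $\Xi$ changes by at most $2/(\kappa^2\sqrt J)\le\theta^2$ in expectation. It remains to prove $\Xi\le3\theta^2$ when both predictions are supported on a set $V'$ of at most $2J$ vertices.

Let $\mathcal O$ be the set of labelings lying in at least two of the sets $E_v$ with $v\in V'$. Two such sets share at most four labelings, so $|\mathcal O|\le8J^2$. By (12) and $\ln R\le R-1$, each labeling in $\mathcal O$ contributes at most $\delta k$ to $\Xi$. Outside $\mathcal O$, we have $R=1$ except on the disjoint events

$$\{(y,c):y\in E_v\setminus\mathcal O,\ v\in V_c(y)\},\qquad v\in V',$$

and on each of these $R$ equals a constant $R_v$.

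Fix $v\in V'$, and let $\mu_v=q(E_v\setminus\mathcal O)$. The $q$-probability $x'$ of the event lies in $[(1-\theta)\mu_v,\mu_v]$. By (12), its $p$-probability is within $9J^2\delta$ of some $x$ in the same interval. If $\mu_v>0$, maximizing over $R_v$ gives

$$x\ln R_v-x'(R_v-1)\le x\ln\frac x{x'}-x+x'\le\frac{(x-x')^2}{x'}\le2\theta^2\mu_v .$$

If $\mu_v=0$, the left side vanishes. Summing all contributions, we obtain $\Xi\le2\theta^2+(8J^2+18J^3)\delta k\le3\theta^2$. This proves the claim.

Finally, let $\rho=\delta/2$ and $\Phi(y)=(\mathbf e_y,\Psi_0(z),\Psi_\rho(z))/\sqrt3$, where $\mathbf e_y$ is a standard basis vector. The function $(\rho^{d(v,z)}-0^{d(v,z)})/\rho$ exceeds the indicator of $E_v$ by an amount in $[0,\rho]$. By (3), it equals $\langle w,\Phi(y)\rangle$ for a vector of norm $\sqrt6/\rho$. Thus $\|\Phi(p-q)\|\le\delta^2/10$ implies (12).

Apply Lemma 1 with $\xi=\delta^4/200$, and decode $s$ by an optimal prediction for $q_s$. Let $C=10200/\delta^4=e^{O(k)}$. If $r_H(s,p)\le1/C$, then (12) holds for $q=q_s$, and the regret is at most $4\theta^2/k$. Otherwise (1) holds trivially. □

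### 3.4 Summary and Implications of the Results

The results of this section can be summarized as follows:

- Up to polynomial changes of the parameters, a loss reduces to the Hamming loss exactly when it is approximately bilinear.
- This correspondence does not depend on the number of labels, and its accuracy requirement (7) is optimal up to a constant factor.

They have several implications for the design of MLC methods:

- Meta-labels with many values, exponentially large ensembles and elaborate decoders improve worst-case regret bounds at most polynomially. BR on a number of binary meta-labels linear in $m$ can replace all of them.
- Predicting well is essentially as demanding as estimating the Bayes risk. By (11), the Bayes risk is close to a Lipschitz function of the marginals of the meta-labels, plus the mean of one further statistic $u$.
- The converse is not limited to the Hamming loss. Lemma 2 only needs that a prediction optimal at $\bar p$ has proxy regret at most $2\|\Phi(q-\bar p)\|$ at $q$. This holds for every surrogate $\psi(s)-\langle s,\Phi(y)\rangle$ with $\psi$ continuous and $s$ in the unit ball. After rescaling, Theorem 2 therefore also covers least squares and conditional random fields with bounded scores.

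## 4 Case Studies

We now return to the two losses of [1], and then consider a simple variant for which every recoding is poor.

### 4.1 Hamming and Subset 0/1 Loss

The subset 0/1 loss is $(0,2)$-bilinear, with $\Phi(y)=(1,\mathbf e_y)/\sqrt2$ and $w_h=\sqrt2\,(1,-\mathbf e_h)$. Theorem 1 thus gives $(\varepsilon,O(1/\varepsilon))$-reductions to BR for all $m$, in agreement with [4]. The same holds for one minus any positive semidefinite similarity with values in $[0,1]$ and unit diagonal, such as the Jaccard index (see [9]).

Without recoding, the two losses fail as proxies in both directions [1]. With recoding, only one direction can be repaired.

**Proposition 1.** *Let $m\ge100$. Every $(1/8,C)$-reduction of the Hamming loss $d(y,h)/m$ to a single 0/1 problem, that is, with $N=1$, has $C\ge e^{m/220}/23$.*

*Proof.* Write labels as $\pm1$. For a uniformly random $a\in\{\pm1\}^m$, let $p_a$ flip each coordinate of $a$ independently with probability $1/4$. If the decoder maps the class $z$ to a prediction with mean $h_z\in[-1,1]^m$, its regret under $p_a$ is $(1-\langle h_z,a\rangle/m)/4$.

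Let $\mu_z$ be the probability of $z$ under uniformly distributed labels. Mark all classes with $\mu_z\ge e^{-m/64}$, or one arbitrary class if there are none. At most $e^{m/64}$ classes are marked. By Hoeffding's inequality, $\langle h_z,a\rangle\ge m/4$ has probability at most $e^{-m/32}$ for each $z$. So with probability at least $1/2$, all marked classes have regret at least $3/16$.

In that event, (1) has two consequences. A mode of $T_1p_a$ has regret at most $1/8$, so it is unmarked. Comparing it with a marked class shows that its probability is at least $1/(16C)$.

On the other hand, the hypercontractive inequality [16] states that $\mathbb E_a\langle f,p_a\rangle^2\le(\mathbb E_a|f(a)|^{5/4})^{8/5}$ for every real function $f$. Applying it to $f(y)=T_1(y)(z)\in[0,1]$, we obtain

$$\frac1{512\,C^2}\le\mathbb E_a\sum_{z\text{ unmarked}}(T_1p_a)(z)^2\le\sum_{z\text{ unmarked}}\mu_z^{8/5}\le e^{-3m/320}.\qquad\square$$

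### 4.2 Subset 0/1 Loss with Tolerance

A natural way to make the subset 0/1 loss less stringent is to forgive up to $t$ mistakes. Let $L^{(t)}(y,h)=1$ if $d(y,h)>t$, and $L^{(t)}(y,h)=0$ otherwise. This relaxation has an exponential price.

**Proposition 2.** *Let $t\ge4$ and $m\ge6t$. For $\eta\in(0,\frac12]$, the loss $L^{(t)}$ is $(\eta,\eta^{-O(t)})$-bilinear, and hence has a $(1/20,2^{O(t)})$-reduction. Moreover, this order is tight: every $(1/20,C)$-reduction has $C\ge2^{\Omega(t)}/360$.*

The lower bound adapts the pattern matrix method of Sherstov [17]. The additional point is to control the optimal predictions, since a bound on the loss matrix alone says nothing about regret.

*Proof.* *Upper bound.* Jackson's theorem, followed by majority amplification, gives a polynomial $f(x)=\sum_jf_jx^j$ of degree $O(t\log(1/\eta))$ that maps $[0,1]$ to itself, is at most $\eta$ on $[e^{-1},1]$, and is at least $1-\eta$ on $[0,e^{-1-1/t}]$. The coefficients of a polynomial bounded by one on $[0,1]$ are at most exponential in its degree, so $\sum_j|f_j|\le\eta^{-O(t)}$. The function

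$$f(e^{-d(y,h)/t})=\sum_jf_j\,(e^{-j/t})^{d(y,h)}$$

is within $\eta$ of $L^{(t)}$. A weighted concatenation of the embeddings (3) represents it with $\Gamma=\sum_j|f_j|$.

*Lower bound.* Let $n=2\lfloor t/4\rfloor$, and let $|x|$ be the number of ones in $x\in\{0,1\}^n$. By Paturi's theorem [18], approximating the indicator of $|x|\le n/2$ within $1/3$ requires degree at least $\gamma n$, for an absolute $\gamma>0$. By linear programming duality, there are distributions $\pi_+,\pi_-$ that agree on all polynomials of degree below $\gamma n$ and give this event probabilities $a_+,a_-$ with $a_+-a_-\ge2/3$.

Replace each $x_i$ independently by a uniformly random block of four labels with $1+2x_i$ ones. Append $t-2n$ ones, and fill up with zeros. This turns $\pi_\pm$ into distributions $\mu_\pm\in\Delta$. The resulting labeling has weight $t+2|x|-n\le3t/2$, which is at most $t$ with probability $a_\pm$.

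A parity of $j$ labels in block $i$ has conditional mean $(1-j/2)(-1)^{jx_i}$. Hence the conditional mean of any parity $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ is a multiple of a parity of $x$. If the latter has degree $j'$, the multiple is at most $2^{-j'}$ in absolute value. Therefore

$$|\langle\chi_S,\mu_+-\mu_-\rangle|\le2\cdot2^{-\gamma n}\qquad\text{for all }S. \tag{13}$$

Let $\omega$ be uniform on the labelings of weight $t$, and put $\lambda_\pm=\frac23\omega+\frac13\mu_\pm$. The ball of radius $t$ around $0$ has $\lambda_\pm$-mass $(2+a_\pm)/3$. A labeling of weight $t$ lies in the ball around $h\ne0$ only if it contains at least half of the ones of $h$. By Markov's inequality, this has $\omega$-probability at most $2t/m\le1/3$. Every other ball thus has $\lambda_\pm$-mass at most $5/9$.

Let $\bar\lambda_\pm$ be the image of $\lambda_\pm$ under complementing all labels, and put $Q_\pm=\frac12(\lambda_\pm+\bar\lambda_\mp)$. No ball of radius $t$ contains both a labeling of weight at most $3t/2$ and one of weight at least $m-3t/2$. Consequently,

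$$B(Q_\pm)=1-\frac{2+a_+}6,\qquad B\Big(\frac{Q_++Q_-}2\Big)-B(Q_\pm)=\frac{a_+-a_-}{12}\ge\frac1{18}.$$

These values are unchanged if all labelings are translated modulo two by some $v\in\mathcal Y$. Let $\nu=(Q_+-Q_-)/2$, let $\nu_v$ be its translate, and let $\Phi=\sum_S\hat\Phi(S)\chi_S$ be the embedding of Lemma 2. By Parseval's identity and (13),

$$\mathbb E_v\|\Phi\nu_v\|^2=\sum_S\|\hat\Phi(S)\|^2\langle\chi_S,\nu\rangle^2\le4^{-\gamma n}.$$

For a suitable $v$, inequality (5) now gives $1/18\le1/20+2C\cdot2^{-\gamma n}$. Thus $C\ge2^{\gamma n}/360$, and $n\ge t/4$. □

### 4.3 Comparison with Classifier Chains

Probabilistic classifier chains [19] use labels as inputs and so fall outside Definition 1. The following standard argument, which combines chains with probing [5], shows that they handle every loss at polynomial cost.

Draw a position $i$ and a threshold $\tau\in[0,1]$ uniformly. Append $(i,\tau,y_1,\dots,y_{i-1})$ to the instance, and attach a $\pm1$ label with mean $y_i-\tau$. Given a binary classifier with regret $r$, estimate the conditional probability of $y_i=1$ by the measure of the thresholds classified as positive. An estimation error $\delta$ causes a regret of at least $\delta^2/2$ on average over $\tau$, so the mean error is at most $\sqrt{2r}$. Coupling label by label, the estimated joint distribution is within $m\sqrt{2r}$ of the true one in expected total variation. Its Bayes prediction therefore has regret at most $2m\sqrt{2r}$ for every loss.

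For $t=\lfloor m/6\rfloor$, a binary regret of order $1/m^2$ thus suffices for a chain to reach $L^{(t)}$-regret $1/20$. By Proposition 2, every recoding needs a Hamming regret exponentially small in $m$ to give the same guarantee.

## 5 Conclusions

In this paper, we have determined the losses for which the Hamming loss can serve as a proxy after a transformation of the labels. They are the losses whose Bayes risk is approximately bilinear with small norm. For these losses, which include the subset 0/1 loss, the relevant label dependence can be absorbed into meta-labels that are predicted separately. For all others, no recoding and no decoder achieves this with comparable constants, and conditioning on labels can be exponentially more effective.

The analysis concerns worst-case regret for recodings fixed before training. Decoders may be randomized, and we make no claim about their running time. Although the accuracy requirement in Theorem 2 is tight, the exponents relating $C$ and $\Gamma$ need not be. Determining these exponents, and finding a corresponding characterization for methods that adapt their meta-labels to earlier predictions, remain open.
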